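# Randomized No-Regret Learning Attains an $\tilde O(1/T^2)$ Last-Iterate Rate in Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study multi-player smooth monotone games in which each player observes only the gradient of their own loss. The best known last-iterate rate is $O(1/T)$, and it is usually called optimal. The lower bounds behind this claim, however, need the dimension $n$ of the game to grow with $T$. We give a randomized uncoupled algorithm with $O(\sqrt T)$ adversarial regret such that, in self-play, the profile played in every round $T$ has expected gap $\mathrm{poly}(n,\log T)/T^2$. The players use private coins and never see each other's actions. The same algorithm attains the rate $T^{-1-1/p}$ in $L^p$ for every $p>0$, up to a factor $\mathrm{poly}(n,\log T)$. We prove that all of these exponents are optimal, already for centralized algorithms in two-player zero-sum games of dimension eight. Randomness is necessary: no deterministic algorithm improves the exponent $1$.

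## 1 Introduction

Several players repeatedly play a game that none of them knows. After each round, a player sees the gradient of their own loss and nothing else. We want a learning rule that has small regret against arbitrary opponents. When everybody adopts the rule, we also want the profiles that are actually played, and not only their averages, to approach a Nash equilibrium quickly.

Monotone games (Rosen, 1965), which include convex-concave zero-sum games, are the standard setting for this problem. There the optimistic gradient (OG) algorithm has last-iterate rate $O(1/\sqrt T)$ (Golowich et al., 2020; Cai et al., 2022). Cai and Zheng (2023) asked how fast any no-regret algorithm can converge. Their accelerated optimistic gradient (AOG) algorithm has rate $O(1/T)$, which matches the lower bounds of Ouyang and Xu (2021) and Yoon and Ryu (2021).

Those lower bounds use games whose dimension is at least proportional to $T$. They identify the best dimension-free rate, but say little once a game has been played for many more rounds than it has coordinates. In that regime a central planner can *compute* an equilibrium exponentially fast by the ellipsoid method. This does not yield learning dynamics, for two reasons. The ellipsoid method needs the gradients of all players. It also keeps trying points far from equilibrium, and a learner has to play every point it tries. This leaves the following question.

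> *In monotone games of a given dimension, what is the best rate that no-regret learners can guarantee for the profile played in each round?* $\quad(*)$

### 1.1 Our Contributions

**Main contribution.** We answer $(*)$ up to logarithmic factors in $T$. Write $\tilde O$ to hide factors polynomial in $n$ and $\log T$. Our algorithm, *randomized cautious search* (RCS), has the following guarantees.

- **Optimal regret.** Its adversarial regret is $O(\sqrt T)$, with no dependence on $n$ (Theorem 1).
- **Optimal last-iterate rate.** In self-play, the gap in round $T$ is always $\tilde O(1/T)$, and with probability $1-\tilde O(1/T)$ it is at most $T^{-\log T}$. Hence the expected gap is $\tilde O(1/T^2)$, and the $L^p$ norm of the gap is $\tilde O(T^{-1-1/p})$ (Theorem 2).

**Lower bound.** No algorithm guarantees a summable bound on the gap with summable failure probabilities (Theorem 4). In particular, for $c>0$, no algorithm has expected gap $O(T^{-2}\log^{-2-c}T)$, and no deterministic algorithm has gap $O(T^{-1}\log^{-1-c}T)$. This holds for the duality gap of two-player zero-sum games with $n=8$.

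**Dynamic regret.** In self-play, each player's dynamic regret is at most $\mathrm{poly}(n)$ for all horizons (Theorem 3).

| Algorithm | No-regret? | Gap, always | Gap, in expectation | Dynamic regret |
|---|---|---|---|---|
| OG | yes | $O(1/\sqrt T)$ | $O(1/\sqrt T)$ | $O(\sqrt T)$ |
| AOG | yes | $O(1/T)$ | $O(1/T)$ | $O(\log T)$ |
| **This paper** | yes | $\tilde O(1/T)$ | $\tilde O(1/T^2)$ | $\mathrm{poly}(n)$ |

*Table 1: Guarantees in smooth monotone games. The first two rows are dimension-free. RCS overtakes AOG in expectation once $T$ exceeds a large polynomial in $n$, which we have not optimized.*

**Technique.** The first idea makes the ellipsoid method safe to play. Instead of jumping to a trial point, the players walk toward it from a very accurate equilibrium in steps of length about $1/T$. They stop at the first sign of trouble, and the feedback at that point already cuts off the trial point. A walk therefore has at most one bad step, whose gap is about $1/T$. If the walk starts at a random time, any given round falls in this step with probability about $1/T$.

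The second idea removes the central planner. Coalitions of players take turns finding their own equilibrium. When one coalition's move changes another player's feedback, switching between the old and the new point transmits a bit. Coalitions that can reach each other in this way merge. Once no new influence is discovered, the coalitions influence each other acyclically, and one pass in topological order solves the game. No assumption on the pattern of influence is needed.

## 2 Preliminaries

**Basic notation.** Norms are Euclidean, $\Pi_{\mathcal X}$ is the projection onto $\mathcal X$, $\log$ has base $2$, and $r_+=\max\{r,0\}$. For a set $C$ of players, $z^C\in\mathbb R^C$ consists of their blocks of $z$. We identify a vector in $\mathbb R^C$ with its extension by zeros.

### 2.1 Monotone Games and Nash Equilibria

Player $i\in[N]$ has a compact convex action set $\mathcal X^i\subset\mathbb R^{n_i}$ and a loss $\ell^i$ that is convex in $x^i$. Let $\mathcal X=\prod_i\mathcal X^i$, $n=\sum_in_i$, and $V=(\nabla_{x^i}\ell^i)_{i\in[N]}$. We assume that $\mathcal X$ has diameter at most $D$, that $\|V\|\le G$, and that $V$ is $L$-Lipschitz and monotone:
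$$\langle V(x)-V(x'),x-x'\rangle\ge0\qquad\text{for all }x,x'\in\mathcal X.$$
The gap and the total gap of a profile are
$$\mathrm{Gap}(x)=\max_{x'\in\mathcal X}\langle V(x),x-x'\rangle,\qquad \mathrm{TGap}(x)=\sum_i\Big(\ell^i(x)-\min_{x'\in\mathcal X^i}\ell^i(x',x^{-i})\Big).$$
Both vanish exactly at Nash equilibria, and $0\le\mathrm{TGap}\le\mathrm{Gap}$. In a two-player zero-sum game, $\mathrm{TGap}$ is the duality gap.

Except in Section 7, we translate and rescale so that $0\in\mathcal X$ and $L=D=G=1$. To return to the original units, multiply all gaps and regrets by $\max\{LD^2,GD\}$. With this normalization, $\mathrm{Gap}$ is at most $1$ and is $2$-Lipschitz on $\mathcal X$.

### 2.2 Online Learning and Regret

In round $t$, player $i$ plays $x_t^i$ and observes $g^i_t=V^i(x_t)$ exactly. A player knows their own index and action set, the round number, $n_1,\dots,n_N$, and the bounds $L,D,G$. Players compute with real numbers and may toss private coins. There is no horizon, so a *last-iterate rate* is a bound that holds for every $t$.

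In the adversarial setting, $g_t^i$ is the gradient at $x^i_t$ of an arbitrary convex loss $f_t$, with $\|g^i_t\|\le1$. The *regret* is $\sum_{t\le T}f_t(x^i_t)-\min_x\sum_{t\le T}f_t(x)$. The *dynamic regret* is $\sum_{t\le T}(f_t(x_t^i)-\min_xf_t(x))$. Online gradient descent (GD) with step sizes $1/\sqrt t$ satisfies $\sum_{t\le T}\langle g^i_t,x^i_t-x\rangle\le\frac32\sqrt T$ for every $x\in\mathcal X^i$ (Zinkevich, 2003).

### 2.3 The Ellipsoid Method

Let $\mathcal E\subset\mathbb R^d$ be an ellipsoid with center $\Delta$, and let $g\ne0$. There is an explicit ellipsoid that contains $\{\Delta'\in\mathcal E:\langle g,\Delta'-\Delta\rangle\le0\}$ and has volume at most $e^{-1/(4d)}\mathrm{vol}(\mathcal E)$ (Grötschel et al., 1988). We call this update *cutting with normal $g$*.

## 3 Randomized Cautious Search

### 3.1 Querying the Residual

For $z\in\mathbb R^n$, the map $x\mapsto\Pi_{\mathcal X}[z-\frac12V(x)]$ is a $\frac12$-contraction of $\mathcal X$. Let $J(z)$ be its fixed point, and define the *residual* $B(z)=z-J(z)$. The map $J$ is the resolvent of Minty (1962).

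Fix an integer $b$ such that $\kappa=2^{-b}\le1/(100n)$, and set
$$\sigma=\kappa^4,\qquad\alpha=\kappa^9,\qquad\mu=\kappa^{41},\qquad\eta=\kappa^{89}.$$
To *query* $z$, where player $i$ supplies $z^i$, the players set
$$v_0=\Pi_{\mathcal X}[z],\qquad v_{r+1}=\Pi_{\mathcal X}\big[z-\tfrac12V(v_r)\big],$$
and play $v_0,\dots,v_{90b-1}$ in consecutive rounds. The *answer* $\tilde B(z)$ is $z-v_{90b}$, with each coordinate rounded down to a multiple of $\kappa^{90}$. Player $i$ computes $v^i_r$ and $\tilde B^i(z)$ from their own feedback. Note that $\tilde B$ is a deterministic function of $z$.

**Lemma 1.** *For all $z,z'\in\mathbb R^n$,*
$$\|B(z)-B(z')\|^2\le\langle B(z)-B(z'),z-z'\rangle.\tag{1}$$
*In particular, $B$ is monotone and $1$-Lipschitz. Moreover, $\|\tilde B(z)-B(z)\|\le\eta$, and every profile played while querying $z$ has gap at most $4\|B(z)\|$.*

The proof is in Appendix A. Inequality (1) is our reason for working with $B$ instead of $V$. If only some players move and their own residuals hardly change, then nobody's residual changes much.

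### 3.2 Refining an Equilibrium

The procedure $\mathrm{Refine}(z,b,H)$ takes a point with $\|z\|\le2$, a precision $b$, and an integer $H\ge1$. We first describe it as if the members of a coalition could share messages. Lemma 2 implements the messages by queries.

**Passes and turns.** There are $N^2$ *passes*. Each pass resets a *base point* $y$ to $z$ and then runs $N^2$ *turns*, labeled by the pairs $(r,i)\in[N]^2$ in lexicographic order. The output is the base point at the end of the last pass.

For a turn $j$, let $y_j^-$ and $y_j^+$ be the base points before and after it. Both are queried. The turn is owned by a possibly empty set $S_j$ of players, its *senders*, and only their blocks of the base point can change. Its *receivers* are
$$R_j=\{i:\tilde B^i(y_j^+)\ne\tilde B^i(y_j^-)\}.$$

**Coalitions.** The *influence graph* has an edge $i\to i'$ whenever $i\in S_j$ and $i'\in R_j$ for a turn $j$ of a completed pass of the current call. The *ancestors* of a player are the players with a directed path to it, including itself. The *coalitions* of a pass are the strongly connected components of the graph at the start of that pass. The *rank* of a coalition is the number of ancestors of any of its members.

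Turn $(r,i)$ is owned by the coalition with rank $r$ and least member $i$, if there is one. Thus each coalition owns exactly one turn per pass. Coalitions start as singletons and can only merge.

**A turn of coalition $C$.** The members share $\tilde B^C(y)$. If its norm exceeds $\alpha$, the coalition *abstains* and $y$ is unchanged.

Otherwise the members run the ellipsoid method in $\mathbb R^C$ for at most $K=\lceil4n^2\ln(8/\mu)\rceil+1$ iterations, starting from the ball of radius $4$ around the origin. Let $\Delta$ be the current center. If $\|\Delta\|>4$, they cut with normal $\Delta$. Otherwise they perform a *walk*:

1. The least member draws a delay $\tau$ uniformly from $\{1,\dots,H\}$ and shares it.
2. There follow $2H$ steps. Each step is one query, after which the members share their blocks of the answer.
3. For $h=1,\dots,H$, step $\tau+h$ queries $y+\frac hH\Delta$. If the answer has $\|\tilde B^C\|>\sigma$, this query is an *alarm* and the walk stops. All steps before the walk starts or after it stops query $y$.
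4. Let $g$ be the value of $\tilde B^C$ at the last point reached by the walk. If $\|g\|\le\mu$, then this point is $y+\Delta$. The coalition *accepts* $\Delta$, and the turn ends with base point $y+\Delta$. Otherwise the members cut with normal $g$.

Every turn reserves time for $K$ walks, and unused steps query $y$. A player outside $C$ supplies their own block of $y$ in every step, and need not know who owns the turn.

**Lemma 2 (Uncoupled implementation).** *There is an absolute integer constant $c_0\ge10$ such that the following holds with $W=c_0n^{14}b^3$. The players can carry out $\mathrm{Refine}(z,b,H)$ from their own feedback in at most $HW$ rounds, on a timetable that depends only on $n_1,\dots,n_N,b,H$. Every query used to send messages is at a base point. At most $W$ rounds belong to alarms.*

### 3.3 The Full Algorithm

Let $b_k=(k+2)^2$, $\kappa_k=2^{-b_k}$, $W_k=c_0n^{14}b_k^3$, and $H_k=\lfloor2^k/W_k\rfloor$. Let $k_0$ be the least positive integer such that $2^k\ge k^2W_k^2$ for all $k\ge k_0$. Then $2^{k_0}\le\mathrm{poly}(n)$. For $k\ge k_0$ we have $\kappa_k\le1/(100n)$ and $H_k\ge2^k/(2W_k)$.

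> **Algorithm 1 (RCS).**
>
> 1. In rounds $t<2^{k_0}-W_{k_0}$, run GD.
> 2. In the next $W_{k_0}$ rounds, compute $z_{k_0}=\mathrm{Refine}(0,b_{k_0},1)$ with abstention disabled.
> 3. For $k\ge k_0$, use *epoch* $k$, the rounds $2^k\le t<2^{k+1}$, to compute $z_{k+1}=\mathrm{Refine}(z_k,b_k,H_k)$.
>
> In spare rounds of stages 2 and 3, play the projection of the input point onto $\mathcal X$.
>
> **Safeguard.** During stage 3, player $i$ adds up $\max_{x\in\mathcal X^i}\langle g_t^i,x_t^i-x\rangle$. The player switches to a fresh run of GD forever if this sum exceeds $60$, or if the feedback ever leaves the next action undefined.

## 4 Regret in the Adversarial Environment

**Theorem 1 (Regret bound).** *Against any sequence of convex losses with gradients of norm at most $1$, Algorithm 1 has regret at most $5\sqrt T+61$, for every $T$ and every outcome of its coins.*

*Proof.* Fix $x\in\mathcal X^i$. By convexity it suffices to bound $\sum_{t\le T}\langle g^i_t,x^i_t-x\rangle$, and each term is at most $1$. The two runs of GD contribute at most $3\sqrt T$. Stage 2 is reached only if $T\ge2^{k_0}-W_{k_0}\ge W_{k_0}^2/2$, so it contributes at most $W_{k_0}\le\sqrt{2T}$. Stage 3 contributes at most $61$ because of the safeguard. $\square$

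## 5 Last-Iterate Convergence Rate in Monotone Games

**Theorem 2 (Last-iterate rate).** *There is a function $P_t\le\mathrm{poly}(n,\log 2t)$ with the following property. If all players use Algorithm 1 in a smooth monotone game, then for every $t\ge1$:*

- *$\mathrm{Gap}(x_t)\le P_t/t$ for every outcome of the coins;*
- *$\Pr[\mathrm{Gap}(x_t)>t^{-\log t}]\le P_t/t$.*

*Consequently, for every $p>0$,*
$$\mathbb E\,\mathrm{Gap}(x_t)=O\big(P_t^2/t^2\big),\qquad\big(\mathbb E\,\mathrm{Gap}(x_t)^p\big)^{1/p}=O_p\big((P_t/t)^{1+1/p}\big).$$

**A sketch of the proof.** We first show that coalitions can communicate (Lemma 2). Next, a coalition that does not abstain finds its own equilibrium (Lemma 3). It follows that one call of Refine turns a residual of $\kappa^{20}$ into a residual of $\kappa^{40}$ (Lemma 4). Meanwhile, all queries other than alarms have residual at most $\kappa$, and any given round is unlikely to belong to an alarm (Lemma 5).

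### 5.1 Proof of Lemma 2

**Sweeps.** A *sweep* consists of one query for each turn $j$ of the completed passes. In this query everybody supplies their block of $y_j^-$, except that the players of $S_j$ may unanimously supply their blocks of $y_j^+$. The two points agree outside $S_j$, so the query is at $y_j^-$ or at $y_j^+$. Each player of $R_j$ can tell which. A bit known to all of $S_j$ can therefore be sent to $R_j$.

**Claim.** *If $C$ is a coalition of some pass and $\emptyset\ne I\subsetneq C$, then some turn $j$ of an earlier pass has $\emptyset\ne S_j\subseteq I$ and $R_j\cap(C\setminus I)\ne\emptyset$.*

We use induction on the pass. The claim is vacuous for the first pass. In a later pass, $C$ is a union of coalitions of the previous pass. If one of them, say $C'$, meets both $I$ and $C\setminus I$, apply the induction hypothesis to $C'$ and $I\cap C'$.

Otherwise $I$ is a union of coalitions of the previous pass. By strong connectivity, some edge leads from a player $i\in I$ into $C\setminus I$. Let $j$ be a turn that created it. The set $S_j$ contains $i$ and is a coalition of an earlier pass. Since coalitions only merge, $S_j$ lies in the coalition of $i$ in the previous pass. Hence $S_j\subseteq I$, which proves the claim.

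**Records.** A player's *record* states, for each turn of the completed passes, whether that player is a sender and whether they are a receiver. We maintain the following invariant: *at the start of each pass, every player holds the records of exactly their ancestors.* It is trivial for the first pass. These records determine all edges between the player's ancestors, and hence the player's coalition and rank.

**Sharing a bit.** Suppose that $i\in C$ is scheduled to share a bit. Start with $I=\{i\}$. While $I\ne C$, take the first turn $j$ given by the claim, send the bit through it in the next sweep, and add $R_j\cap C$ to $I$. This takes at most $N$ sweeps.

The sequence of turns does not depend on the bit. Each $S_j$ is either inside $C$ or disjoint from it, so every member can compute the sequence from the members' records. Different coalitions use different turns and can share bits at the same time.

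**Restoring the invariant.** After a pass, each player starts a table with one slot per player, filled only with their own updated record. The players then repeat the following $N$ times.

1. Within each coalition of the pass just completed, the members share and combine their tables, using the same routes as during that pass.
2. For each turn $j$ of the completed passes, the senders transmit their table to the receivers, who add its entries to their own. This is possible because $S_j$ lies in one coalition, so its players hold the same table.

Records travel only along paths of the updated influence graph, and each repetition carries them across every edge. This restores the invariant.

**Counting rounds.** Reserve $N$ sweeps for every bit that might be shared, whether or not they are used. This fixes the timetable. A call has $N^4$ turns, so sharing a bit costs at most $N^5$ queries, and a query lasts $90b$ rounds.

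Every coordinate of a query point is at most $6$ in absolute value, so an answer has $O(nb)$ bits. Since $N\le n$, a walk lasts $O(Hn^6b^2)$ rounds, including the sharing of the delay. There are at most $N^4K=O(n^6b)$ walks, each with at most one alarm. A table has $O(N^5)$ bits, so all table updates together take $O(N^{14}b)$ rounds. Both bounds of the lemma follow. $\square$

### 5.2 Proof of Theorem 2

**Lemma 3 (One turn).** *A coalition that does not abstain accepts some $\Delta$, and then $\|\Delta\|\le4$ and $\|\tilde B^C(y+\Delta)\|\le\mu$. The same holds when $H=1$ and abstention is disabled.*

*Proof.* Only the existence of an accepted $\Delta$ needs proof. Let $F(\Delta)=B^C(y+\Delta)$ for $\Delta\in\mathbb R^C$. By (1),
$$\|F(\Delta)-F(\Delta')\|^2\le\|B(y+\Delta)-B(y+\Delta')\|^2\le\langle F(\Delta)-F(\Delta'),\Delta-\Delta'\rangle.\tag{2}$$
The continuous map $w\mapsto J^C(w,y^{-C})$ sends the unit ball of $\mathbb R^C$ into itself, so it has a fixed point $w_\star$. The coalition has not yet moved in this pass, so $y^C=z^C$. Thus $\Delta_\star=w_\star-y^C$ satisfies $F(\Delta_\star)=0$ and $\|\Delta_\star\|\le3$.

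We show that every cut keeps the ball of radius $\mu/2$ around $\Delta_\star$. This is clear for a cut made because $\|\Delta\|>4$. Consider a walk that ends at $y+s\Delta$, with $0<s\le1$, without acceptance. Then $\|g\|>\mu$. Put $f=F(s\Delta)$. Applying (2) to the pairs $(s\Delta,\Delta_\star)$ and $(s\Delta,0)$ gives
$$\langle f,\Delta-\Delta_\star\rangle=\langle f,s\Delta-\Delta_\star\rangle+(1-s)\langle f,\Delta\rangle\ge\|f\|^2+(1-s)\langle F(0),\Delta\rangle .$$
The last term vanishes if $s=1$, which always holds when $H=1$. If $s<1$, then $\|g\|>\sigma$ and $\|F(0)\|\le2\alpha$. In that case the last term is at least $-8\alpha=-8\kappa\sigma^2\ge-0.08\|g\|^2$.

We also have $\|f-g\|\le\eta$ and $\|\Delta-\Delta_\star\|\le7$. Our choice of $\eta$ gives $\|f\|\ge0.9\|g\|$ and $7\eta\le0.07\|g\|^2$. Therefore
$$\langle g,\Delta-\Delta_\star\rangle\ge(0.81-0.08-0.07)\|g\|^2\ge\tfrac\mu2\|g\|,$$
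and the cut keeps the ball.

If $K$ cuts were made in dimension $d\le n$, comparing volumes would give $(\mu/8)^d\le e^{-K/(4d)}$. This contradicts the choice of $K$. $\square$

**Lemma 4 (Progress).** *Suppose that $\|B(z)\|\le\kappa^{20}$, or that $z=0$, $H=1$ and abstention is disabled. Then the output $z'$ of $\mathrm{Refine}(z,b,H)$ satisfies $\|B(z')\|\le\kappa^{40}$.*

*Proof.* In both cases $\|z\|\le2$, since $\|J(z)\|\le1$. Call a pass *stable* if it does not change the reachability relation of the influence graph. This relation can grow at most $N(N-1)$ times, so one of the $N^2$ passes is stable.

The delays affect only the times at which the points of a walk are queried. The base points, senders and receivers of a pass are therefore determined by the reachability relation at its start. It follows that each pass after a stable pass repeats it. In particular, the last pass is stable.

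Consider the last pass, and suppose that coalition $C'$ has its turn before coalition $C$. Then no member of $C'$ is a receiver of the turn of $C$. Otherwise, by stability, $C$ could already reach $C'$ at the start of the pass. The rank of $C$ would then be strictly smaller than that of $C'$, contrary to the order of the turns. Hence, once a coalition $C'$ has accepted, $\|\tilde B^{C'}(y)\|\le\mu$ at all later base points $y$ of the pass.

Next we show that no coalition abstains in this pass. Only the case $\|B(z)\|\le\kappa^{20}$ needs an argument. Let $y$ be the base point at the turn of $C$, and assume inductively that all earlier coalitions have accepted. The vector $y-z$ is supported on those coalitions and has norm at most $4$ on each. By (1),
$$\|B(y)-B(z)\|^2\le\sum_{C'\text{ earlier}}4\big(\|B^{C'}(y)\|+\|B^{C'}(z)\|\big)\le4N(\mu+\eta+\kappa^{20})\le8N\kappa^{20}.$$
Thus $\|\tilde B^C(y)\|\le\kappa^{20}+\sqrt{8N}\,\kappa^{10}+\eta\le\alpha$. So $C$ does not abstain, and it accepts by Lemma 3.

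At the end of the pass, $\|\tilde B^C(z')\|\le\mu$ for every coalition $C$. Hence $\|B(z')\|\le\sqrt N\mu+\eta\le\kappa^{40}$. $\square$

**Lemma 5 (Safety).** *Suppose that $\|B(z)\|\le\kappa^{20}$. During $\mathrm{Refine}(z,b,H)$, an alarm has residual of norm at most $\kappa+4/H$, and every other query has residual of norm at most $\kappa$. Any fixed round belongs to an alarm with probability at most $1/H$.*

*Proof.* Consider any pass, stable or not, and a turn whose coalition does not abstain. If the point $y+s\Delta$ of a walk is not an alarm, then (2) gives
$$\|B(y+s\Delta)-B(y)\|^2\le4\big(\|F(s\Delta)\|+\|F(0)\|\big)\le4(\sigma+\eta+2\alpha)\le9\kappa^4 .$$
This applies in particular to an accepted point. A pass starts at $z$ and has at most $N$ owned turns. So all base points, and all points of walks other than alarms, have residual of norm at most $\kappa^{20}+3N\kappa^2\le\kappa$. By Lemma 2, this also covers the queries used for messages.

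An alarm is within distance $4/H$ of the preceding point of its walk, which is either $y$ or a point that was not an alarm. The bound for alarms follows because $B$ is $1$-Lipschitz.

Finally, fix a round. It can belong to an alarm only if the timetable assigns it to some step $m$ of some walk. The direction of that walk, and the index $h$ of its alarm if there is one, do not depend on any delay. The round belongs to the alarm only if $\tau=m-h$, which has probability at most $1/H$. $\square$

**Proof of Theorem 2.** We analyze the run without the safeguard, and then check that the safeguard never fires.

We have $\kappa_k^{40}\le\kappa_{k+1}^{20}$, because $2(k+2)^2\ge(k+3)^2$ for $k\ge1$. Lemma 4 and induction give $\|B(z_k)\|\le\kappa_k^{20}$ for all $k\ge k_0$. The points $z_k$ do not depend on the coins.

Let $t$ be a round of epoch $k$. If it does not belong to an alarm, Lemmas 1 and 5 give
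$$\mathrm{Gap}(x_t)\le4\kappa_k\le2^{-(k+1)^2}\le t^{-\log t}.$$
This includes spare rounds, since $\Pi_{\mathcal X}[z_k]$ is the first profile of a query at $z_k$. In every case,
$$\mathrm{Gap}(x_t)\le4\kappa_k+16/H_k\le65W_k/t.$$
Round $t$ belongs to an alarm with probability at most $1/H_k\le4W_k/t$.

Both assertions therefore hold with $P_t=2^{k_0}+65W_{\lfloor\log t\rfloor}$. They are trivial for $t<2^{k_0}$, where $P_t/t\ge1$. The moment bounds follow from
$$\mathbb E\,\mathrm{Gap}(x_t)^p\le t^{-p\log t}+(P_t/t)^{p+1}.$$

At most $W_k$ rounds of epoch $k$ belong to alarms. Hence, for every outcome of the coins,
$$\sum_{t\ge2^{k_0}}\mathrm{Gap}(x_t)\le\sum_{k\ge k_0}\Big(2^{k+2}\kappa_k+\frac{32W_k^2}{2^k}\Big)\le1+32\sum_{k\ge1}\frac1{k^2}<60.\tag{3}$$
The quantities that the players add up in round $t$ are nonnegative, and their sum over the players is $\mathrm{Gap}(x_t)$. By Lemma 2 the next action is always defined. So no player switches to GD. $\square$

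## 6 Dynamic Regret

**Theorem 3 (Dynamic regret bound).** *In the setting of Theorem 2, each player's dynamic regret is at most $2^{k_0}+60\le\mathrm{poly}(n)$, for every horizon and every outcome of the coins.*

*Proof.* A player's dynamic regret is at most $\sum_t\mathrm{TGap}(x_t)\le\sum_t\mathrm{Gap}(x_t)$. Each round before $2^{k_0}$ contributes at most $1$, and (3) bounds the rest. $\square$

## 7 A Matching Lower Bound

Let $\mathbb B^5$ be the unit ball of $\mathbb R^5$. Let $\mathcal Z$ be the class of two-player zero-sum games in which the minimizer chooses $(w,s,q)\in\mathbb B^5\times[-1,1]^2$, the maximizer chooses $y\in[-1,1]$, and the loss $\Phi$ is convex-concave with $L,G\le5$. Here $n=8$ and $D=4$. In this section an algorithm may be randomized, controls both players, and observes $\Phi(x_t)$ and $\nabla\Phi(x_t)$. Adding dummy coordinates extends the result to every $n\ge8$.

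**Theorem 4 (Lower bound).** *For every algorithm and every summable sequence $\beta_t\ge0$,*
$$\sum_t\ \sup_{\mathcal Z}\ \Pr\big[\mathrm{TGap}(x_t)>\beta_t\big]=\infty .$$
*Consequently, for every $p>0$, the worst-case rate $e_t=\sup_{\mathcal Z}(\mathbb E\,\mathrm{TGap}(x_t)^p)^{1/p}$ satisfies $\sum_te_t^{p/(p+1)}=\infty$.*

The second statement shows that the exponent $1+1/p$ in Theorem 2 cannot be improved. The first shows that the worst-case gaps of a deterministic algorithm are not summable.

**A sketch of the proof.** We hide a wall in a small random cap of the ball, and place the equilibrium at the wall. Crossing the wall quickly creates a large gap. With a summable allowance, the algorithm can search only a small fraction of the caps. We reveal the correct cap so late that the remaining allowance is too small even to search that one.

The following version of the one-dimensional construction of Nemirovski and Yudin (1983) provides the delay. Its proof is in Appendix B.

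**Lemma 6.** *For every $T$ and $\rho>0$ there are $\nu>0$ and a random convex Lipschitz function $\varphi:\mathbb R\to\mathbb R$, with finitely many possible outcomes, such that:*

- *$\varphi(s_\star)=-3$ for some $s_\star\in[-\frac12,\frac12]$;*
- *a procedure that adaptively chooses $T$ points $s$, and is shown $\varphi$ on $[s-\nu,s+\nu]$ for each, sees only values above $3$ with probability at least $1-\rho$.*

We also use the Moreau envelope $\mathrm{env}f(x)=\min_{x'}\{f(x')+\frac12\|x-x'\|^2\}$. If $f$ is convex and $\lambda$-Lipschitz, then $\mathrm{env}f$ is convex and the minimizer $x'$ is within distance $\lambda$ of $x$. The gradient of $\mathrm{env}f$ is $x-x'$ and is $1$-Lipschitz.

### 7.1 Proof of Theorem 4

The second statement follows from the first. Indeed, for $\beta_t=e_t^{p/(p+1)}$, Markov's inequality gives $\Pr[\mathrm{TGap}(x_t)>\beta_t]\le\beta_t$ in every game.

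Suppose that the first statement fails. Since $\mathrm{TGap}\le GD\le20$, we can raise finitely many $\beta_t$ so that the sum of the failure probabilities is below $1/4$. The event
$$\mathcal A=\{\mathrm{TGap}(x_t)\le\beta_t\text{ for all }t\}$$
then has probability above $3/4$ in every game of $\mathcal Z$. We construct a random game in which $\Pr[\mathcal A]\le3/4$.

**The game.** Choose $\gamma\in(0,\frac16)$ by dominated convergence, and then choose $T$, so that
$$\sum_t\min\{8\gamma^2,32\beta_t\}\le\frac18,\qquad\sum_{t>T}\frac{4\beta_t}{\gamma^2}\le\frac18.\tag{4}$$
Take $\varphi$ and $\nu$ from Lemma 6 with $\rho=\gamma^2$. Let $\lambda\ge1$ be a Lipschitz constant for all outcomes of $\varphi$, and fix $\delta>0$ with $\delta\lambda\le\min\{\nu,\gamma/2\}$.

Independently, draw a uniform unit vector $u\in\mathbb R^5$, a uniform $a\in[1-2\gamma,1-\gamma]$, and a uniform sign $\epsilon$. Write $\xi=\langle u,w\rangle-a$. Let $M$ be the envelope on $\mathbb R^6$ of $(w,s)\mapsto\delta\max\{\varphi(s),-\langle u,w\rangle\}$, and set
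$$\Phi(w,s,q;y)=M(w,s)+\tfrac12(\xi+\epsilon\gamma y)_+^2-\tfrac12\gamma^2y^2+qy .$$
We call the second term the *wall*. The second and third terms together are the usual augmented Lagrangian term of the constraint $\xi\le0$, and their sum is concave in $y$. So $\Phi$ is convex-concave. Adding the bounds for the four terms gives $L,G\le5$.

**The duality gap.** Comparing $M$ with the envelope of its linear piece gives $M(w,s)\ge-\delta\langle u,w\rangle-\delta^2/2$. Equality holds at $(au,s_\star)$, as the point $x'=((a+\delta)u,s_\star)$ shows. Thus $M(w,s)-M(au,s_\star)\ge-\delta\xi$.

Let the minimizer deviate to $(au,s_\star,-\mathrm{sign}\,y)$, and let the maximizer deviate to $0$ or to $\epsilon$. Since $\frac12(\xi+\gamma)_+^2-\frac12\gamma^2\ge\gamma\xi$, we obtain
$$\mathrm{TGap}(w,s,q;y)\ge-\delta\xi+|y|+\max\{0,\gamma\xi+\epsilon q\}.\tag{5}$$

**A reference run.** Run the algorithm with the same coins on the game without the wall. Denote its plays by $(w_t,s_t,q_t;y_t)$, and let $\xi_t=\langle u,w_t\rangle-a$. This run and $u$ are jointly independent of $(a,\epsilon)$. We claim that
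$$\Pr[\langle u,w_t\rangle\ge1-3\gamma]\le8\gamma^2\qquad\text{for }t\le T.\tag{6}$$

To see this, consider a third run, also without the wall, in which $M$ is replaced by $M_0=\mathrm{env}(\delta\varphi)$. This run is independent of $u$. Its feedback at $s$ is determined by $\varphi$ on $[s-\nu,s+\nu]$, so Lemma 6 applies to it.

If $\varphi>3$ on this window, then $M=M_0$ at the point played, because the linear piece is inactive at the minimizer defining $M_0$. The gradients agree there too, since $M\ge M_0$ everywhere. So with probability at least $1-\gamma^2$, the third run agrees with the reference run for $T$ rounds.

A coordinate of $u$ has density $\frac34(1-r^2)$ on $[-1,1]$. For any fixed $w\in\mathbb B^5$, the probability that $\langle u,w\rangle\ge1-3\gamma$ is therefore at most $\frac34(3\gamma)^2\le7\gamma^2$. This proves (6).

**The first contact with the wall.** Let $t_\star$ be the first $t$ with $\xi_t+\gamma|y_t|>0$. The wall and its gradient vanish at all earlier plays. Hence the true run makes the same plays as the reference run up to and including round $t_\star$. We split $\mathcal A$ into three parts.

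*Case 1: $t_\star=\infty$.* Then $\xi_t\le0$ for all $t$, and (5) gives $\delta|\xi_t|\le\beta_t\to0$. So $a=\lim_t\langle u,w_t\rangle$. This has probability zero, since $a$ is continuously distributed and independent of the right-hand side.

*Case 2: $t_\star<\infty$ and $\epsilon q_{t_\star}<0$.* The sign $\epsilon$ is independent of $t_\star$ and the reference run taken together. So this case has probability at most $1/2$.

*Case 3: $t_\star=t<\infty$ and $\epsilon q_t\ge0$.* If $\xi_t\ge0$, then (5) gives $\gamma\xi_t/2\le\beta_t$. If $\xi_t<0$, then (5) gives $|y_t|\le\beta_t$, so $|\xi_t|<\gamma|y_t|\le\gamma\beta_t$. In both cases $\xi_t>-\gamma$, and therefore
$$\langle u,w_t\rangle\ge1-3\gamma\qquad\text{and}\qquad|\langle u,w_t\rangle-a|\le2\beta_t/\gamma .$$
Given $u$ and the reference run, the second event has probability at most $\min\{1,4\beta_t/\gamma^2\}$. By (6), the two events together have probability at most $\min\{8\gamma^2,32\beta_t\}$ for $t\le T$. For $t>T$ they have probability at most $4\beta_t/\gamma^2$. By (4), the sum over $t$ is at most $1/4$.

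Altogether $\Pr[\mathcal A]\le3/4$, a contradiction. $\square$

## 8 Related Work

**Last-iterate convergence in monotone games.** The closest work is that of Cai and Zheng (2023), whose model we use. Sedlmayer et al. (2023) prove an asymptotic $o(1/T)$ rate for monotone variational inequalities, without a better exponent. Linear rates are known under strong monotonicity or error bounds (Tseng, 1995; Wei et al., 2021). They depend on condition numbers that cannot be bounded in terms of $n,L,D,G$.

**Computing equilibria.** The ellipsoid method was applied to monotone variational inequalities by Lüthi (1985) and to fixed points by Sikorski et al. (1993). Loginov et al. (2026) obtain the exponent $2$ for the weak gap of variational inequalities in a mismatched geometry. These methods are centralized, and their guarantees concern an output point.

**The cost of exploration.** Liu et al. (2024) study guarantees for every played action in bandits and reinforcement learning. Fiegel et al. (2025) show that exploration slows last-iterate convergence in matrix games with bandit feedback, at a rate that depends on the moment considered. Theorems 2 and 4 exhibit such a dependence with exact gradients.

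**Communication through play.** When actions are observed, uncoupled dynamics correspond to communication protocols (Conitzer and Sandholm, 2004; Hart and Mansour, 2010). Signaling through payoffs appears in generic games (Babichenko, 2012) and in multi-player bandits (Boursier and Perchet, 2019). In our setting, influence may be absent or one-directional, and every signal must itself be close to equilibrium. Combining a cooperative protocol with a no-regret fallback follows Daskalakis et al. (2011); Cai and Zheng (2023) use a related switch.

## 9 Conclusion and Discussion

In every dimension $n\ge8$, the optimal expected last-iterate rate in smooth monotone games is $1/T^2$ up to logarithmic factors. It is attained by uncoupled no-regret learners with private coins, with polynomial dependence on $n$.

Our algorithm establishes what the feedback model allows, and is not meant for practical use. It relies on a common clock and exact gradients, and for large $T$ our bound on the expected gap is $O(n^{28}\log^{12}T/T^2)$. The best dependence on $n$ and the exact logarithmic factor remain unknown.

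**Open question.** Can a simple gradient method with randomized parameters, and no explicit signaling, achieve an expected last-iterate exponent larger than $1$?

## References

- Babichenko, Y. Completely uncoupled dynamics and Nash equilibria. *Games and Economic Behavior*, 2012.
- Boursier, E. and Perchet, V. SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits. *NeurIPS*, 2019.
- Cai, Y., Oikonomou, A., and Zheng, W. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS*, 2022.
- Cai, Y. and Zheng, W. Doubly optimal no-regret learning in monotone games. *ICML*, 2023. arXiv:2301.13120.
- Conitzer, V. and Sandholm, T. Communication complexity as a lower bound for learning in games. *ICML*, 2004.
- Daskalakis, C., Deckelbaum, A., and Kim, A. Near-optimal no-regret algorithms for zero-sum games. *SODA*, 2011.
- Fiegel, C., Ménard, P., Kozuno, T., Valko, M., and Perchet, V. The harder path: Last iterate convergence for uncoupled learning in zero-sum games with bandit feedback. *ICML*, 2025. arXiv:2604.16087.
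- Golowich, N., Pattathil, S., and Daskalakis, C. Tight last-iterate convergence rates for no-regret learning in multi-player games. *NeurIPS*, 2020.
- Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Hart, S. and Mansour, Y. How long to equilibrium? The communication complexity of uncoupled equilibrium procedures. *Games and Economic Behavior*, 2010.
- Liu, J., Li, Y., Wang, R., and Yang, L. F. Uniform last-iterate guarantee for bandits and reinforcement learning. *NeurIPS*, 2024. arXiv:2402.12711.
- Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., and Dvinskikh, D. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- Lüthi, H.-J. On the solution of variational inequalities by the ellipsoid method. *Mathematics of Operations Research*, 1985.
- Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Mathematical Journal*, 1962.
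- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Ouyang, Y. and Xu, Y. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. *Mathematical Programming*, 2021.
- Rosen, J. B. Existence and uniqueness of equilibrium points for concave N-person games. *Econometrica*, 1965.
- Sedlmayer, M., Nguyen, D.-K., and Boţ, R. I. A fast optimistic method for monotone variational inequalities. *ICML*, 2023.
- Sikorski, K., Tsay, C. W., and Woźniakowski, H. An ellipsoid algorithm for the computation of fixed points. *Journal of Complexity*, 1993.
- Tseng, P. On linear convergence of iterative methods for the variational inequality problem. *Journal of Computational and Applied Mathematics*, 1995.
- Wei, C.-Y., Lee, C.-W., Zhang, M., and Luo, H. Linear last-iterate convergence in constrained saddle-point optimization. *ICLR*, 2021.
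- Yoon, T. and Ryu, E. K. Accelerated algorithms for smooth convex-concave minimax problems with $O(1/k^2)$ rate on squared gradient norm. *ICML*, 2021.
- Zinkevich, M. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## Appendix A. Proof of Lemma 1

The fixed-point equation for $J(z)$ is equivalent to
$$\big\langle B(z)-\tfrac12V(J(z)),\,x-J(z)\big\rangle\le0\qquad\text{for all }x\in\mathcal X.\tag{7}$$
Take $x=J(z')$, add the same inequality with $z$ and $z'$ exchanged, and use the monotonicity of $V$. This gives $\langle B(z)-B(z'),J(z)-J(z')\rangle\ge0$, which is (1).

By contraction, $\|v_r-J(z)\|\le2^{-r}\|v_0-J(z)\|$. Since $\mathcal X$ has diameter at most $1$, the error of the rounded answer is at most $(1+\sqrt n)\kappa^{90}\le\eta$.

Inequality (7) also gives $\mathrm{Gap}(J(z))\le2\|B(z)\|$. Moreover,
$$\|v_r-J(z)\|\le\|\Pi_{\mathcal X}[z]-J(z)\|\le\|B(z)\|.$$
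Since $\mathrm{Gap}$ is $2$-Lipschitz, $\mathrm{Gap}(v_r)\le4\|B(z)\|$. $\square$

## Appendix B. Proof of Lemma 6

Fix an integer $m\ge T/\rho$. We construct random convex functions $\varphi_k\ge|s|$ and deterministic numbers $\theta_k<\theta_k'\le\frac12$ with $\min\varphi_k=\theta_k$. Write $I_k=\{\varphi_k\le\theta'_k\}$. Start from $\varphi_0(s)=|s|$, $\theta_0=0$ and $\theta_0'=\frac12$.

For $k\ge1$, fix $\theta_k\in(\theta_{k-1},\theta'_{k-1})$. For each outcome of $\varphi_{k-1}$, fix $m$ distinct points at which $\varphi_{k-1}<\theta_k$, and let $c_k$ be a uniformly random one of them. Set
$$\varphi_k(s)=\max\{\varphi_{k-1}(s),\ \theta_k+\lambda_k|s-c_k|\},\qquad\lambda_k=\tfrac12(\theta'_{k-1}-\theta_k).$$
Since $|c_k|\le\frac12$, the new piece is at most $\theta'_{k-1}$ for $|s|\le1$ and at most $|s|$ for $|s|\ge1$. Hence $\varphi_k=\varphi_{k-1}$ outside $I_{k-1}$.

Choose $\theta_k'\in(\theta_k,\theta'_{k-1})$ so close to $\theta_k$ that, for each of the finitely many outcomes of $\varphi_{k-1}$, the $m$ possible intervals $I_k$ are disjoint. Then $I_k\subseteq I_{k-1}$, and $\varphi_T=\varphi_k$ outside $I_k$ for all $k\le T$. Choose $\nu$ so small that a window of length $2\nu$ meets at most one interval in each of these families.

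Suppose that the procedure is shown $\varphi_T$. Let $A_k$ be the event that, for all $j\le k$, its $j$-th window misses $I_j$. The event $A_{k-1}$ is determined by $c_1,\dots,c_{k-1}$ and the procedure's coins, and on this event so is the $k$-th window. Thus $\Pr[A_{k-1}\setminus A_k]\le1/m$, and $\Pr[A_T]\ge1-\rho$.

On $A_T$ every window misses $I_T$, so all values seen exceed $\theta_T'$. To obtain $\varphi$, compose $\varphi_T$ with the deterministic increasing affine map that sends $\theta_T$ to $-3$ and $\theta'_T$ to $3$, and take $s_\star=c_T$. $\square$
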